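# The Price of Safe Learning: *what it costs not to know the learning rate*

Claude

*Autonomous unpublished manuscript*

## Abstract

If a model is wrong, two-part MDL needs a learning rate that depends on the unknown distribution. Grünwald's safe estimator learns this rate when the likelihood ratios are bounded by a known constant $V$. Its bound has a factor polynomial in $V$ and an additive remainder $\log n$. We give an estimator that needs no bound on the ratios and has no remainder. Its bound depends polynomially on a constant $C$, unknown to the estimator, that compares Kullback–Leibler to Rényi divergence. With a known learning rate this dependence would be linear. We prove that without it a factor $C^\gamma$ is unattainable for $\gamma<2$, and that the smallest possible remainder has exact order $\log\log n$ for $2\le\gamma<3$ and $\log\log^* n$ for $\gamma=3$.

## 1. Introduction

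**1. Known Learning Rate.** Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P^*$. Let $\mathcal P$ be a countable set of conditional densities, with prior $w$ and codelengths $\ell(p)=-\log w(p)$. We write $p(Z)$ for $p(Y\mid X)$. The aim is to select an element of $\mathcal P$ that predicts almost as well as the best approximation $q$ to $P^*$. The generalized KL and Rényi divergences are

$$D^*(q\|p)=E^*\log\frac{q(Z)}{p(Z)},\qquad d^*_\eta(q\|p)=-\frac1\eta\log E^*\Big(\frac{p(Z)}{q(Z)}\Big)^\eta .$$

Suppose for now that $q\in\mathcal P$, and that $d^*_\eta(q\|p)\ge0$ and $D^*(q\|p)\le C\,d^*_{\eta/2}(q\|p)$ for all $p$. Then the two-part estimator with penalty $2\ell(p)/\eta$ has KL divergence of order $C(\ell(q)+1)/(n\eta)$ (Barron and Cover, 1991; Zhang, 2006; Grünwald and Mehta, 2020). To use it one must know $\eta$.

**2. Unknown Learning Rate.** Let $\eta_{\rm crit}(u)$ be the largest $\eta\le1$ such that $d^*_\eta(q\|p)\ge-u/(n\eta)$ for all $p$. Grünwald (2011) assumes that all likelihood ratios are at most a known $V$. His Theorems 1 and 3, combined in his Eq. (18), show that for $\eta\le\eta_{\rm crit}(u)$ on a grid, with probability at least $1-e^{-K}$,

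$$D^*(q\|\breve p_{\rm safe})\le\frac{O(C_\eta^2V^{2\eta})}{n}\Big(\mathrm{RED}_\eta+\frac{O(u+K+\log n)}{\eta}\Big).\tag{1}$$

Here $C_\eta=2+2\eta\log V$, and $\mathrm{RED}_\eta=\inf_p\{2\ell(p)/\eta+\sum_i\log(q(Z_i)/p(Z_i))\}$ is the redundancy of the two-part code. He names the finiteness of $V$ and the need to know it as the two major restrictions of the result.

**Overview of Results.** Theorem 1 removes both restrictions and the $\log n$. It also raises the question of how the dependence on $C$ trades against the remainder. Consider guarantees of order

$$C^\gamma\,\frac{\ell(q)+r}{n\eta}$$

for an estimator that knows neither $\eta$ nor $C$. Theorem 5 determines the smallest possible $r$ in the following cases, where $\log^*$ is the iterated binary logarithm.

| Exponent | Order of the smallest remainder |
|---|---|
| $1\le\gamma<2$ | $n$ (no useful guarantee) |
| $2\le\gamma<3$ | $\log\log n$ |
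| $\gamma=3$ | $\log\log^* n$ |
| $\gamma\ge12$ | $1$ |

For $3<\gamma<12$ we only know that the answer lies between the last two rows. Corollary 2 replaces $V<\infty$ by a moment condition. Corollary 3 returns to the setting of (1), and reduces $C_\eta^2V^{2\eta}$ to $C_\eta$ and $\log n$ to $\log\log^*n$.

**Related Work — Adapting to the Learning Rate.** For bounded losses, the learning rate can be learned by the Safe Bayesian (Grünwald, 2012), and by Squint with a $\log\log n$ remainder (Koolen et al., 2016). Adaptation to the closely related margin condition is achieved by hold-out (Blanchard and Massart, 2006) and by local penalties (Arlot and Bartlett, 2011). The latter paper also has an impossibility result, for margin conditions that vary between submodels. Our conditions are global.

For unbounded losses the closest work is Grünwald and Mehta (2020); see also de Heide et al. (2020). They combine the central condition of van Erven et al. (2015) with a witness condition, and their bounds assume a correctly set $\eta$. Some condition on upper tails is needed, since otherwise no selection rule has a KL guarantee even for a correct model (Compton et al., 2026). Carmon and Hinder (2024) study a price of adaptivity in stochastic convex optimization.

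Several of our tools are borrowed. The basic selection rule is minmax median-of-means (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020), which Kwon et al. (2021) use for hold-out. Our stopping rule is of the type introduced by Lepski (1990). Trading a step for an iterated logarithm is familiar from data structures (Alon and Schieber, 1987). The lower bounds use the second moment method. To our knowledge, the remainder-free construction and the trade-off in the table are new.

## 2. The Estimators

**Preliminaries.** From now on $q$ is any reference function, not necessarily in $\mathcal P$. We assume that $w>0$, and that $q(Z)$ and all $p(Z)$ are almost surely positive and finite. The upper bounds never use normalization, so they apply to any real-valued loss by taking $p=e^{-\mathrm{loss}}$. The symbol $\lesssim$ hides a universal constant. Ties are broken by a fixed enumeration.

**Conditions.** For $\eta>0$, $\epsilon\ge0$ and $C\ge1$, put

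$$L_p=\log\frac{q(Z)}{p(Z)}+\epsilon,\qquad \mathsf D(p)=D^*(q\|p)+\epsilon,\qquad \mathsf d(p)=d^*_{\eta/2}(q\|p)+\epsilon .$$

We assume that for all $p\in\mathcal P$,

$$\textbf{(A)}\ \ E^*e^{-\eta L_p}\le1,\qquad\qquad\textbf{(B)}\ \ \mathsf D(p)\le C\,\mathsf d(p).$$

Condition (A) is the central condition with slack $\epsilon$. It holds with $\epsilon=u/(n\eta)$ whenever $\eta\le\eta_{\rm crit}(u)$. By Jensen's inequality it is preserved when $\eta$ decreases, and it implies $0\le\mathsf d\le\mathsf D$. Sufficient conditions for (B) are given in Section 3. The estimators know none of $q,\eta,\epsilon,C$.

**Selection.** Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$. Given a finite $\mathcal F\subseteq\mathcal P$ and an integer $b\le n_0$, cut one part into $b$ blocks of size $\lfloor n_0/b\rfloor$. Let $M(p,p')$ be a median of the $b$ block averages of $\log(p'/p)$, and set

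$$\mathrm{SEL}(\mathcal F,b)=\arg\min_{p\in\mathcal F}\max_{p'\in\mathcal F}M(p,p').$$

**Descent.** This routine takes a list $p_1,\dots,p_N$ and four batches of $m$ observations. For $i=1,2,4$, let $\Gamma_i(p)$ be the sum of $-\log p$ over batch $i$. Cut batch 3 into disjoint pieces of sizes $m_k=\lfloor m2^{-k}\rfloor$, $1\le k\le\log_2m$. Let $\Gamma_{3,k}(p)$ be $m/m_k$ times the sum of $-\log p$ over piece $k$. Put $\sigma_k=2^{2^k}$.

For each $\Delta\in2^{\mathbb Z}$, which serves as a guess of the attainable error, define $W(\Delta)$ as follows.

1. For each $k$, put $\delta=\Delta/\sigma_k^4$ and $T=\Delta/\sigma_k^3$, and form a *chain*. It starts at $p^{(1)}=p_1$. Its next element $p^{(i+1)}$ is the first entry of the list with $\Gamma_1\le\Gamma_1(p^{(i)})-\delta$, for as long as there is one.
2. The *challenger* $Q_k(\Delta)$ is the first $p^{(i)}$ in this chain such that
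$$\Gamma_2(p^{(i)})-\Gamma_2(p^{(i')})\le T\big(1+\log(i'-i)\big)\quad\text{for all }i'>i.$$
3. Start with $W=p_1$ and go through the $k$ in decreasing order. Replace $W$ by $Q_k(\Delta)$ whenever $\Gamma_{3,k}(W)-\Gamma_{3,k}(Q_k(\Delta))>\Delta/\sigma_k^2$. The result is $W(\Delta)$.

As the list is finite, $W(\Delta)$ is constant for all large $\Delta$ and also for all small $\Delta$. Let $\hat\Delta$ be the largest $\Delta$ with

$$\Gamma_4(W(\Delta/2))-\Gamma_4(W(\Delta))>\Delta .$$

The routine returns $W(\hat\Delta)$. If there is no such $\Delta$, we put $\hat\Delta=0$ and return the limiting value of $W$.

**Safe Estimation.** Fix $K\ge1$, and let $b_0=\lceil12K\rceil$ and $t_j=2^jb_0$. Let $J$ be the largest $j$ with $t_j\le n_0$. On the first part of the sample compute

$$\hat p_j=\mathrm{SEL}(\{p:\ell(p)\le t_j\},\,t_j),\qquad 0\le j\le J.$$

Next form a shortlist $\mathcal F_\gamma$, for $\gamma\in\{2,3,12\}$.

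- $\mathcal F_2=\{\hat p_0,\dots,\hat p_J\}$.
- For $\mathcal F_3$, let $a_0=0$ and $a_{i+1}=2^{a_i}$. On the second part, apply $\mathrm{SEL}(\cdot,b_0)$ to each nonempty group $\{\hat p_j:a_i\le j<a_{i+1}\}$, and collect the winners.
- For $\mathcal F_{12}$, run Descent on the list $(\hat p_J,\hat p_0,\hat p_1,\dots,\hat p_J)$ with $m=\lfloor n_0/(4b_0)\rfloor$. Do this $b_0$ times, on disjoint subsets of the second part, and collect the outputs.

Finally, $\breve p_\gamma=\mathrm{SEL}(\mathcal F_\gamma,b_0)$, computed on the third part. Any step that lacks data or candidates returns a fixed element of $\mathcal P$.

## 3. Generalization Bounds for the Estimators

**Theorem 1 (Oracle Bound).** *There is a universal constant $c_0$ with the following property. Let $n\ge16$ and $K\ge1$, assume (A) and (B), and suppose that*

$$\rho:=\inf_{p\in\mathcal P}\Big\{\mathsf d(p)+\frac{\ell(p)+K}{n\eta}\Big\}\le\frac1{c_0\eta}.$$

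*Then for each $\gamma\in\{2,3,12\}$, with probability at least $1-e^{-K}$,*

$$D^*(q\|\breve p_\gamma)\le c_0\,C^\gamma\Big(\rho+\frac{r_\gamma}{n\eta}\Big),\tag{2}$$

*where $r_2=\log\log n$, $r_3=\log\log^*n$ and $r_{12}=0$.*

The right side of (2) is not random, so it may be optimized over all valid $(\eta,\epsilon,C)$.

The witness condition of Grünwald and Mehta (2020) asks, for some $\tau>0$ and $\mu\in(0,1]$, that $E^*[\log(q/p)\mathbf 1\{\log(q/p)\le\tau\}]\ge\mu D^*(q\|p)$ for all $p$. If $\epsilon\le\tau$ and $\eta\le1/\tau$, it gives $E^*(L_p-2/\eta)_+\le(1-\mu)\mathsf D(p)<\infty$. Under (A), Proposition 8 below then yields (B) with $C\lesssim1/\mu$. Moment bounds also suffice.

**Corollary 2 (Moments).** *Assume (A), and that $D^*(q\|p)\ge0$ for all $p$. Suppose that $\sup_p\|(\log(q/p))_+\|_{L^\alpha(P^*)}\le M$ for some $1<\alpha\le\infty$ and $M>0$. Put $\kappa_p=(\ell(p)+K)/n$. With probability at least $1-e^{-K}$,*

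$$D^*(q\|\breve p_{12})\lesssim\inf_p\Big\{D^*(q\|p)+\epsilon+\frac{\kappa_p}{\eta}+M\kappa_p^{1-1/\alpha}\Big\}.$$

The estimator in (1) does not take $K$ as an input. In that setting $\breve p_3$ does not need it either.

**Corollary 3 (Bounded Ratios).** *Suppose that $1/V\le q/p\le V$ almost surely for all $p$, and let $0<\eta\le\eta_{\rm crit}(u)$. Construct $\breve p_3$ with $b_0=12$. For every $K\ge1$, with probability at least $1-e^{-K}$,*

$$D^*(q\|\breve p_3)\lesssim\frac{C_\eta}{n}\Big(\mathrm{RED}_\eta+\frac{2u+5K+\log\log^*n}{\eta}\Big).$$

Both corollaries are proved in the appendix.

**Example 4 [Regression].** Let $Y=f^*(X)+\xi$, where $E^*[e^{t\xi}\mid X]\le e^{t^2s^2/2}$ for all $t$. Let $p_f$ be the $N(f(x),1)$ density, where $f$ ranges over a countable class with $|f-f^*|\le b$, and let $q=p_{f^*}$. Typically $V=\infty$, so (1) does not apply.

Take $\eta=1/(s^2+b^2)$ and $\epsilon=0$. Then (A) holds, and

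$$E^*e^{-\eta L_{p_f}/2}\le E^*e^{-\eta(f-f^*)^2/8}\le1-\eta E^*(f-f^*)^2/16.$$

Hence (B) holds with $C=4$. Without knowing $s$ or $b$, the estimator $\breve p_{12}$ has squared error of order $\inf_f\{E^*(f-f^*)^2+(s^2+b^2)(\ell(p_f)+K)/n\}$.

## 4. What Cannot Be Avoided

Fix $(\mathcal P,w,n)$. Call a possibly randomized estimator $\breve p$ with values in $\mathcal P$ **$(a,\gamma,r)$-safe** if the following holds. Whenever $P^*$, $q\in\mathcal P$, $\eta\le1$ and $C$ satisfy (A) and (B) with $\epsilon=0$, and $a(\ell(q)+r)\le n$, we have with probability at least $3/4$

$$D^*(q\|\breve p)\le a\,C^\gamma\,\frac{\ell(q)+r}{n\eta}.\tag{3}$$

Let $r_n(a,\gamma)$ be the infimum of the $r\ge1$ for which every $(\mathcal P,w)$ admits such an estimator.

**Theorem 5 (Price of Safety).** *Fix $a\ge3c_0$ and $\gamma\ge1$. As $n\to\infty$, with constants depending only on $a$ and $\gamma$,*

$$r_n(a,\gamma)\asymp\begin{cases}n,&1\le\gamma<2,\\ \log\log n,&2\le\gamma<3,\\ \log\log^*n,&\gamma=3,\\ 1,&\gamma\ge12.\end{cases}$$

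The lower bounds rest on the following situation. Many hypotheses beat a simple default except for rare large losses, and on average they are worse than the default. If there are enough of them, some show no large loss on the sample, so a safe estimator must keep to the default. It then cannot notice when one hypothesis really has no large losses. Nesting this construction to depth one, two and three gives the first three cases.

Theorem 5 does not conflict with the single factor $C_\eta$ in Corollary 3, because the best $C$ in (B) can be far smaller than $C_\eta$.

## 5. The Proofs

**Preliminary Results.** The next three results assume (A). For a block of $m$ observations, write

$$S(p)=\eta\sum_{i=1}^mL_p(Z_i),\qquad h(p)=m\eta\,\mathsf d(p),\qquad v(p)=m\eta\,\mathsf D(p).$$

**Proposition 6.** *For each $p$:*

*(a) $P^*(S\le h-2y)\le e^{-y}$ for all $y\ge0$;*

*(b) $E^*S_-\le1$ and $E^*S_+\le v+1$;*

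*(c) $P^*(S>2)\le4h$.*

**Proof.** We have $E^*e^{-S/2}=e^{-h/2}$, $E^*e^{-S}\le1$ and $E^*S=v$. Markov's inequality gives (a), and $S_-\le e^{-S}$ gives (b). For (c), note that $E^*(1-e^{-S/2})^2\le2-2e^{-h/2}\le h$, and that the square exceeds $1/4$ when $S>2$. ∎

**Lemma 7.** *Fix $p_0\in\mathcal F$, $U\in\mathbb R$ and $x\ge0$. Suppose that a block average of $L_{p_0}$ exceeds $U$ with probability at most $\pi$. With probability at least $1-e^{-x}-(4e\pi)^{b/4}$, the output $\hat p=\mathrm{SEL}(\mathcal F,b)$ satisfies*

$$\mathsf d(\hat p)\le2U+160\,\frac{b+\log|\mathcal F|+x}{n\eta}.$$

**Proof.** The block size $m$ is at least $n/(10b)$. By Chernoff's bound, if $b$ independent events each have probability at most $\pi$, then $b/4$ or more of them occur with probability at most $(4e\pi)^{b/4}$.

Put $y=4(b+\log|\mathcal F|+x)/b$ and $\zeta=2y/(m\eta)$. By Proposition 6(a), a block average of $L_p$ is below $\mathsf d(p)-\zeta$ with probability at most $e^{-y}$. Moreover $|\mathcal F|(4e^{1-y})^{b/4}\le e^{-x}$. So with the stated probability, for every $p$, more than half of the blocks have both an average of $L_p$ at least $\mathsf d(p)-\zeta$ and an average of $L_{p_0}$ at most $U$. Since $\mathsf d\ge0$,

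$$\mathsf d(\hat p)-\zeta-U\le M(\hat p,p_0)\le\max_{p}M(p_0,p)\le U+\zeta .$$

The middle inequality is the definition of $\hat p$. ∎

The next proposition is a variant of known comparisons between KL and Rényi divergence (Grünwald, 2011, Proposition 15; Grünwald and Mehta, 2020).

**Proposition 8.** *For a universal $c_1\ge2$, we have $\mathsf D(p)\le c_1\mathsf d(p)+E^*(L_p-2/\eta)_+$. If $L_p\le M$, then $\mathsf D(p)\le(c_1+3\eta M)\mathsf d(p)$.*

**Proof.** Put $t=\eta L_p$, $\phi(t)=e^{-t}-1+t$, $\psi(t)=(1-e^{-t/2})^2$ and $e_0=1-E^*e^{-t}\ge0$. Then

$$\eta\mathsf D=e_0+E^*\phi(t),\qquad\eta\mathsf d\ge2(1-E^*e^{-t/2})=e_0+E^*\psi(t).$$

The ratio $\phi/\psi$ tends to $2$ at $0$ and to $1$ at $-\infty$, so it is bounded on $(-\infty,2]$ by some $c_1\ge2$. Since $\phi'\le1$ and $\psi$ increases on $[2,\infty)$, we get $\phi(t)\le c_1\psi(t)+(t-2)_+$ everywhere. This proves the first claim. The second follows because $\psi(t)\ge1/3$ for $t\ge2$. ∎

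### 5.1. Proofs of Main Results

**Proof of Theorem 1.** Choose $p_0$ with $\mathsf d(p_0)+(\ell(p_0)+K)/(n\eta)\le2\rho$. Consider any $j\le J$ with $t_j\ge256n\eta\rho$. The set $\{p:\ell(p)\le t_j\}$ contains $p_0$ and has at most $e^{t_j}$ elements. The block size is $m\le n/t_j$, so $h(p_0)\le1/128$.

By Proposition 6(c), Lemma 7 applies with $U=2/(m\eta)$ and $\pi=1/32$. We take $x=3K$ and use $(4e/32)^{b/4}\le e^{-3K}$ for $b\ge b_0$. Except with probability $2e^{-3K}$, this gives

$$\mathsf d(\hat p_j)\le400\,t_j/(n\eta).\tag{4}$$

From now on let $j$ be the smallest index with $t_j\ge256n\eta\rho$. Since $t_0\le13K\le13n\eta\rho$, we have $t_j\le512n\eta\rho$, and so $j\le J$ if $c_0\ge2560$. By (4) and (B), $\mathsf D(\hat p_j)\lesssim C\rho$.

For the later calls of SEL, condition on the earlier parts of the sample. Proposition 6(b) allows $U=32(\mathsf D(p)+1/(m\eta))$ and $\pi=1/32$ for any $p\in\mathcal F$. So by Lemma 7 and (B), except with probability $2e^{-3K}$,

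$$\mathsf D(\mathrm{SEL}(\mathcal F,b_0))\lesssim C\Big(\min_{p\in\mathcal F}\mathsf D(p)+\frac{K+\log|\mathcal F|}{n\eta}\Big).\tag{5}$$

For $\gamma=2$, apply (5) to $\mathcal F_2$, which has at most $\log_2n$ elements.

For $\gamma=3$, the group of $\hat p_j$ has at most $2^j$ elements, and $j\le t_j\lesssim n\eta\rho$. By (5) its winner has $\mathsf D\lesssim C^2\rho$. There are at most $\log^*n+2$ groups, so a second application of (5) gives (2).

For $\gamma=12$, let $m=\lfloor n_0/(4b_0)\rfloor$. For large $c_0$ we have $m\ge1$, and so $m\asymp n/b_0$. By (4) at level $J$, the first entry of the list has $h\le400m$. The list has length $J+2\le2^J+1\le9m$. The entry $\hat p_j$ has position $j+2\le2t_j/b_0\lesssim m\eta\rho$, and $v(\hat p_j)\lesssim Cm\eta\rho$.

Thus Lemma 9 below applies with some $\nu\lesssim Cm\eta\rho$. Each run of Descent independently returns an element with $\mathsf D\lesssim C^{11}\rho$, with probability at least $1/2$. All runs fail with probability at most $2^{-b_0}\le e^{-3K}$. Now apply (5) to $\mathcal F_{12}$, which has at most $b_0$ elements.

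In each case the total failure probability is at most $7e^{-3K}\le e^{-K}$. ∎

**Lemma 9.** *Assume (A) and (B), and define $h,v$ with the batch size $m$ of Descent. Suppose that $h(p_1)+N\le500m$, and that some $j\le\nu$ has $v(p_j)\le\nu$. With probability at least $1/2$, the output of Descent has $h\lesssim C^9\nu$.*

**Proof.** The routine uses only differences of the $\Gamma$'s. We may therefore replace them by the corresponding sums $S_1,S_2,S_{3,k},S_4$ of $\eta L_p$, where $S_{3,k}$ includes the factor $m/m_k$, and let $\Delta$ range over $\eta2^{\mathbb Z}$.

*Step 1: the first batch.* Consider the event that

- $S_1(p_j)\ge h(p_j)-32j$ for all $j$, and
- for each integer $i\ge0$, the first entry with $v\le2^i\nu$ has $S_1\le32\cdot4^i\nu$.

By Proposition 6 it fails with probability at most $\sum_{j\ge1}e^{-16j}+\sum_{i\ge0}2^{-i}/16<1/4$. Fix a first batch in this event.

Let $p_*$ be the first entry with $v\le\nu$. Its position is at most $\nu$, and $S_1(p_*)\le32\nu$. Call an entry a *record* if its $S_1$ is smaller than that of all earlier entries. All chain elements, and hence all $W(\Delta)$, are records. For a record $p$, taking the least $i$ with $v(p)\le2^i\nu$ shows that

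$$S_1(p)\le128\,\nu\,(1+v(p)/\nu)^2.\tag{6}$$

Also $h(p)\le S_1(p_1)+32N$. By (6) for $p_1$ and by (B), every record therefore satisfies

$$v(p)\lesssim C^3m^2\nu.\tag{7}$$

In Steps 2 and 3 we show that if $x:=\Delta/\nu\ge256C^9$, then

$$P^*\big(|S_4(W(\Delta))|>\Delta/2\big)\lesssim Cx^{-1/9}.\tag{8}$$

If $x>2^m$, this is immediate: $W(\Delta)$ is independent of batch 4, so by (7) and Proposition 6(b) the probability is $\lesssim C^3(\log_2x)^2/x$.

So let $x\le2^m$. Take the largest $k$ with $\sigma_k^4\le x$, and write $\sigma=\sigma_k$. Then $1\le k\le\log_2m$ and $\sigma>x^{1/8}$. The parameters at this $k$ satisfy $\delta\ge\nu$ and $T=\sigma\delta\ge\sigma\ge4$.

*Step 2: the challenger is accurate.* Let $p^{(l)}$ be the first chain element with $S_1<S_1(p_*)+\delta$. It exists, since the chain cannot end before reaching one. None of $p^{(1)},\dots,p^{(l)}$ comes after $p_*$ in the list. Hence $h(p^{(l)})\le64\nu+\delta\lesssim\delta$ and $S_1(p^{(l)})\ge-32\nu$. Each link of the chain lowers $S_1$ by at least $\nu$, so (6) gives

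$$l-i\lesssim\big(1+C\,h(p^{(i)})/\nu\big)^2\qquad(i<l).\tag{9}$$

By Proposition 6, except with probability $\lesssim C/\sigma+e^{-T/4}\sum_{d\ge1}d^{-T/2}\lesssim C/\sigma$, we have

$$S_2(p^{(l)})\le T/2,\qquad S_2(p^{(i)})\ge h(p^{(i)})-T\big(\tfrac12+\log|i-l|\big)\quad\text{for all }i\ne l.$$

Then $p^{(l)}$ passes the test that defines $Q:=Q_k(\Delta)$, so $Q=p^{(i)}$ with $i\le l$. If $i<l$, the test of $Q$ against $p^{(l)}$, together with (9), gives

$$h(Q)\le2T(1+\log(l-i))\lesssim T\log(2+Ch(Q)/\nu).$$

Now $y\le B\log(2+y)$ implies $y\lesssim B\log(2+B)$. We apply this with $y=Ch(Q)/\nu$ and use $CT/\nu\le x^2$. It follows that $h(Q)\lesssim T\log x$. This also holds when $i=l$.

*Step 3: accuracy survives the pass.* Let $W$ be the incumbent on reaching piece $k$. Both $W$ and $Q$ are independent of that piece. Its rescaling factor is $m/m_k\le2^{k+1}\le\sigma$, and its threshold is $\Delta/\sigma^2=\sigma T$. By Proposition 6, except with probability $\lesssim C\log x/\sigma+e^{-T/2}$,

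$$S_{3,k}(Q)\le\sigma T,\qquad S_{3,k}(W)\ge h(W)-\sigma T.$$

If $W$ is kept, then $h(W)\le3\sigma T$. Otherwise it is replaced by $Q$, and $\log x\lesssim\sigma$. In both cases the new incumbent $W'$ has $h(W')\lesssim\sigma T$, and so $v(W')\lesssim C\Delta/\sigma^2$.

Each piece $k'<k$ is independent of $W'$ and of all challengers. By Proposition 6(b),

$$E^*\big(S_{3,k'}(W')-S_{3,k'}(Q_{k'}(\Delta))\big)_+\le v(W')+2\sigma\lesssim C\Delta/\sigma^2.$$

So the probability that $W'$ is ever replaced is $\lesssim C\sum_{k'<k}\sigma_{k'}^2/\sigma^2\le2C/\sigma$. Likewise, $|S_4(W')|>\Delta/2$ has probability $\lesssim C/\sigma^2$. The failure probabilities add up to $\lesssim Cx^{-1/8}\log x$, which proves (8).

*Step 4: stopping.* Let $\Delta_0$ be the smallest grid point that is at least $\beta C^9\nu$, where $\beta$ is a large universal constant. Summing (8) over the grid shows that, except with probability $\lesssim\beta^{-1/9}$, we have $|S_4(W(\Delta))|\le\Delta/2$ for all $\Delta\ge\Delta_0$. Then $\hat\Delta\le\Delta_0$. Summing the increments that passed the stopping test gives

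$$S_4(W(\Delta))\le3\Delta_0\qquad\text{for all grid points }\Delta\in[\hat\Delta,\Delta_0].\tag{10}$$

Let $\Delta_1$ be the largest grid point at most $\Delta_0$ with $h(W(\Delta_1))>4\Delta_0$. If there is none, we are done. Otherwise $W(\Delta_1)$ is a single element, independent of batch 4, so no union bound is needed. By Proposition 6(a), $S_4(W(\Delta_1))>3\Delta_0$ except with probability $e^{-\Delta_0/2}$. By (10), this forces $\hat\Delta>\Delta_1$, so the output has $h\le4\Delta_0$. For large $\beta$, the two failure probabilities in this step total at most $1/4$. ∎

**Proof of Theorem 5.** For $r>n/a$ the requirement is empty. The other upper bounds follow from Theorem 1 with $K=2$, since $\rho\le(\ell(q)+2)/(n\eta)$.

For the lower bounds, choose a depth $H$ and a frequency $f$ by

$$(H,f)=\Big(1,\frac n{17a}\Big),\quad\Big(2,\frac{\log\log n}6\Big),\quad\Big(3,\frac{\log\log^*n}4\Big)$$

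in the cases $\gamma<2$, $2\le\gamma<3$ and $\gamma=3$ respectively. Let $A\ge2$ be a large constant depending on $a$ and $\gamma$. For large $n$ we construct a model that has no safe estimator with $1\le r\le f/(80a)$.

*Step 1: a tree.* All leaves have depth $H$. Each internal node $x$ has an offset $g_x$, a frequency $f_x$, and $N_x=\lceil16e^{2f_x}\rceil$ ordered children. These are defined in depth-first preorder:

- The root $o$ has $g_o=1$ and $f_o=f$.
- The $k$th child of $x$, if it is internal, has offset $g_x4^{k-N_x}/A$.
- The next internal node after $x$ has frequency $Af_x/g_x^2$.

Frequencies increase in this order. The offsets along a downward path from $x$ sum to at most $2g_x$.

We check that for large $n$,

$$\max_xf_x\le n/(17a).\tag{11}$$

This is clear for $H=1$. Otherwise let $x$ have depth $H-2$. It and its children have offsets at least $A^{-2}16^{-N_x}$. Passing through these nodes multiplies the frequency by at most $(A^5256^{N_x})^{N_x+1}$. For large $f$, the result is at most $F(f_x):=\exp\exp(5f_x)$.

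For $H=2$ this gives $\max f_x\le\exp((\log n)^{5/6})$. For $H=3$, the maximum is bounded by $N_o+1$ iterations of $F$ applied to $f$, and each iteration raises $\log^*$ by at most $3$. Thus

$$\log^*\max f_x\le3(N_o+1)+\log^*f\le e^{3f}=(\log^*n)^{3/4}.$$

In both cases (11) follows.

*Step 2: the model.* Put $\theta_x=f_x/n\le1/2$ and $s_x=4g_x/\theta_x$. To each edge from $x$ to a child $y$ attach the variable $s_xB_y-g_x$, where the $B_y\sim\mathrm{Bernoulli}(\theta_x)$ are independent. This variable has mean $3g_x$. Since $1-e^{-t}\ge t/2$ on $[0,1]$,

$$E\,e^{-\eta(s_xB_y-g_x)}\le e^{-\eta g_x}\qquad\text{whenever }\eta s_x\le1.\tag{12}$$

The model consists of the leaves and a default $p_0$. The loss of a leaf is the sum of the edge variables on its path, and the loss of $p_0$ is $0$. Call this law $P_0$. The prior gives mass $1/2$ to $p_0$ and mass $\frac12\prod_xN_x^{-1}$ to a leaf, where the product runs over its ancestors.

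For a leaf $q$ with path $o=x_0,\dots,x_H=q$, put $z=x_{H-1}$. Let $R$ be the maximum of $A$ and the ratios $g_{x_i}/g_{x_{i+1}}$, $i<H-1$. The law $P_q$ differs from $P_0$ in two ways. First, $B_{x_1}=\dots=B_{x_H}=0$. Second, $p_0$ has loss $8nRB'$, with an independent $B'\sim\mathrm{Bernoulli}(1/(8n))$.

All this can be realized with conditional densities. Let $X$ be the vector of losses, whose coordinates $X_p$ are at least $-2$. Let $\mathcal Y=\{0,1\}$, let $Y=0$ always, and put $p(0\mid X)=e^{-\beta(X_p+2)}$. The factor $\beta$ multiplies both sides of (3) and divides $\eta$, so a large $\beta$ makes all the rates below at most $1$. We compute with $\beta=1$.

*Step 3: under $P_0$ the default must be chosen.* Take $p_0$ as the reference, and $\eta=1/s_o$. Every $s_x$ is at most $s_o$. By (12), a leaf whose ancestors' offsets sum to $G\ge1$ has $d^*_{\eta/2}\ge d^*_\eta\ge G$ and $D^*=3G$. So (A) and (B) hold with $C=3$. The right side of (3) is at most $27a\cdot2r\cdot4/f<3$. A safe estimator therefore returns $p_0$ with probability at least $3/4$.

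*Step 4: under $P_q$ the default must be avoided.* Take $q$ as the reference, and $\eta=R/s_z$. Every internal node $x$ after $z$ has $f_x\ge Af_z/g_z^2$. Since $R\le A/g_z$, it follows that $\eta s_x\le1$ for these nodes. We verify (A) and (B) with $C=16R$ by showing that $0\le D^*\le16R\,d^*_\eta$ for every competitor.

- The default has excess loss at least $1$, and $R\le D^*\le R+2$.
- A sibling $p$ of $q$ has excess loss $s_zB_p$. So $D^*=4g_z$ and $d^*_\eta\ge\theta_z(1-e^{-R})/\eta\ge2g_z/R$.
- Any other leaf branches off at some $x_i$, $i<H-1$, through a child $y\ne x_{i+1}$. Its excess loss is $s_{x_i}B_y+\sum_{i<j<H}g_{x_j}$ plus its edge variables below $y$. Hence $0\le D^*\le8g_{x_i}\le8Rg_{x_{i+1}}$. If $y$ precedes $x_{i+1}$, the excess loss is at least $g_{x_{i+1}}-2g_y\ge g_{x_{i+1}}/2$. If $y$ follows $x_{i+1}$, then (12) applies to all edges below $y$, and $d^*_\eta\ge g_{x_{i+1}}$.

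Next, $\ell(q)\le\log2+3(2f_z+3)\le16f_z$ and $r\le f_z$. By (11), $a(\ell(q)+r)\le n$. The right side of (3) is at most

$$a(16R)^\gamma\cdot17f_z\cdot\frac{4g_z}{Rf_z}\le R\cdot2^{19}a\,R^{\gamma-2}g_z .$$

For $H=1$, we have $R^{\gamma-2}g_z=A^{\gamma-2}$. For $H=2$, we have $g_z=1/R$, so $R^{\gamma-2}g_z\le A^{\gamma-3}$. For $H=3$, the number $1/g_z$ is a product of two ratios, each at least $A$, of which the larger is $R$; so $Rg_z\le1/A$.

In each case, for large $A$ the right side of (3) is less than $R\le D^*(q\|p_0)$. A safe estimator therefore returns $p_0$ with probability at most $1/4$.

*Step 5: the two situations cannot be told apart.* Let $\bar P=\sum_q2w(q)P_q^n$, with the sum over leaves. Setting $B'=0$ changes $\bar P$ by at most $1/8$ in total variation. Revealing all the $B_y$ can only increase its distance from $P_0^n$.

Let $I_y$ indicate that $B_y=0$ in all $n$ observations, and put $\pi_x=(1-\theta_x)^n\ge e^{-2f_x}$. The likelihood ratio of the modified mixture to $P_0^n$ is $\Lambda_o$, where $\Lambda=1$ at the leaves and

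$$\Lambda_x=\frac1{N_x}\sum_{y\text{ child of }x}\frac{I_y\Lambda_y}{\pi_x}.$$

Under $P_0^n$ the summands are independent with mean $1$. By induction from the leaves,

$$\mathrm{Var}\,\Lambda_x\le\frac{\max_yE\Lambda_y^2}{N_x\pi_x}\le\frac2{16}.$$

So the total variation distance between $\bar P$ and $P_0^n$ is at most $\frac18+\frac12\sqrt{1/8}<\frac12$. Steps 3 and 4 require it to be at least $\frac12$. Hence $r_n(a,\gamma)\ge f/(80a)$. ∎

## 6. Discussion and Future Work

When $C$ is bounded, not knowing the learning rate costs only a constant factor, even with unbounded losses. When $C$ is large, it costs at least one more factor $C$. The main question left open is the range $3<\gamma<12$. We have not optimized the exponent $12$, and we do not know whether a constant remainder is possible for every $\gamma>3$.

The results have some further limits. The universal constants are large, and we have ignored computation. Outside Corollary 3, the confidence level is an input. The lower bounds concern estimators with values in $\mathcal P$, and say nothing about predicting with mixtures of densities.

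## Appendix A. Additional Proofs

**1. Proof of Corollary 2.** Fix a $p$ that attains the infimum up to a factor $2$, and write $\kappa=\kappa_p$. Every element of $\mathcal P$ has $D^*\le M$. So we may assume that $\kappa$ and $(D^*(q\|p)+\epsilon)/M$ are below a small universal constant.

Put $\lambda=\min\{\eta,\kappa^{1/\alpha}/M\}$. Then $\epsilon\le1/\lambda$, and for every $p'$,

$$E^*(L_{p'}-2/\lambda)_+\le E^*(\log(q/p')-1/\lambda)_+\le\kappa/\lambda .$$

Indeed, the middle term is at most $M^\alpha\lambda^{\alpha-1}$ if $\alpha<\infty$, and it is zero if $\alpha=\infty$.

By Proposition 8 and $c_1\ge2$, conditions (A) and (B) hold with parameters $(\lambda,\epsilon+\kappa/\lambda,c_1)$. For these parameters $\rho\le D^*(q\|p)+\epsilon+2\kappa/\lambda$, and so $\lambda\rho\le1/c_0$. Theorem 1 gives the result, since $\kappa/\lambda\le\kappa/\eta+M\kappa^{1-1/\alpha}$. ∎

**2. Proof of Corollary 3.** Put $\epsilon=u/(n\eta)$ and $x=3K$. We first show that, except with probability $6e^{-x}$,

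$$D^*(q\|\breve p_3)\lesssim C_\eta\big(\rho+r_3/(n\eta)\big)+\epsilon.\tag{13}$$

This is trivial if $\epsilon>\log V$. Otherwise put $\lambda=\min\{\eta,1/\log V\}$, so that $\lambda L_p\le2$. By Proposition 8, (B) holds at rate $\lambda$ with $C=c_1$.

With $\phi$ as in that proof, $\phi(-t)\le c_2\phi(t)$ on $(-\infty,2]$ for a universal $c_2$, and $E^*\phi(\lambda L_p)\le\lambda\mathsf D(p)$. Hence $E^*e^{\lambda L_p}\le e^{(1+c_2)\lambda\mathsf D(p)}$. In Lemma 7, applied at rate $\lambda$, we may therefore take

$$U=(1+c_2)\mathsf D(p_0)+y/(m\lambda),\qquad\pi=e^{-y},\qquad y=4(b+x)/b.$$

So each call of SEL satisfies, except with probability $2e^{-x}$,

$$\mathsf D(\hat p)\lesssim\mathsf D(p_0)+(b+\log|\mathcal F|+x)/(n\lambda).$$

Fix $p$. Apply this to the first level with $t_j\ge\ell(p)$, then to its group, and then to the shortlist. This gives

$$\mathsf D(\breve p_3)\lesssim\mathsf D(p)+(\ell(p)+K+r_3)/(n\lambda).$$

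If there is no such level, then $\ell(p)+K\gtrsim n$, and the same bound holds because $\mathsf D\le2/\lambda$. Now $1/\lambda\le C_\eta/\eta$, and Proposition 8 at rate $\eta$ gives $\mathsf D(p)\lesssim C_\eta\mathsf d(p)$. Choosing $p$ to attain $\rho$ up to a factor $2$ proves (13).

It remains to bound $\rho$. Define $S$ and $h$ on the whole sample, at rate $\eta$. By Cauchy–Schwarz, $E^*e^{-3S(p)/4}\le e^{-h(p)/4}$. Apply Markov's inequality to $\sum_pw(p)e^{(h(p)-3S(p))/4}$. Except with probability $e^{-x}$, it gives $h(p)\le3S(p)+4\ell(p)+4x$ for all $p$. Since $\inf_p\{S(p)+2\ell(p)\}=\eta\,\mathrm{RED}_\eta+u$, it follows that

$$n\eta\rho\le3\eta\,\mathrm{RED}_\eta+3u+13K.$$

Substituting this in (13) proves the corollary, with failure probability at most $7e^{-3K}\le e^{-K}$. ∎
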